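# Distributed Source Simulation When the Source Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice and Bob observe the two components of an i.i.d. source on finite alphabets. Without communicating, they must output sequences that are close in KL divergence to an i.i.d. target. We ask what they can do if they know the marginals of the source but not its joint distribution.

For a doubly symmetric binary source whose crossover probability $p$ is only known to lie in a given subset of $[0,1/2)$, we show that some dependent target can be simulated if and only if $\sum p<\infty$, where the sum runs over that subset. Up to absolute constants, the largest correlation of a doubly symmetric binary target that can be simulated at some positive rate is $\prod(1-2p)\big/\sqrt{1+\sum p(1-2p)}$.

We then consider a dependent source of full support that is known up to a vanishing error. For all attainable doubly symmetric binary targets outside a countable set, the error that $n$ samples can tolerate at some positive rate is exactly $o(n^{-1/(2N)})$, for an integer $N$ that depends on the source and the target. Finally, suppose that the source has product support given its Gács–Körner common part, and that its marginals and support are known. Then any fixed neighborhood of uncertainty reduces the optimal rate to the ratio between its Gács–Körner common information and the Wyner common information of the target.

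## 1 Introduction and Main Results

Alice observes $U^n$ and Bob observes $V^n$, where the pairs $(U_i,V_i)$ are i.i.d. according to a source $P$. With private randomness and no communication, they would like to produce sequences $X^m$ and $Y^m$ that look like $m$ independent draws from a target $Q$. All alphabets are finite. Berg, Shayevitz, Kim and Wang [1] studied this problem for a known source. Each agent can estimate its own marginal, but its observations say nothing about how the two marginals are coupled. This raises our question: *can a single scheme produce the same dependent target when the coupling is unknown?*

An *$(n,m)$ scheme* is a pair of conditional distributions $p_{X^m|U^n}$ and $p_{Y^m|V^n}$. We write $\mu_P$ for the law of its output when the source is $P$. We call $Q$ *universally simulable from a class $\mathcal P$ at rate $R>0$* if there are $(n,m)$ schemes, with $m=\lceil Rn\rceil$, such that
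$$\sup_{P\in\mathcal P}D\big(\mu_P\,\|\,Q^{\otimes m}\big)\to0 .$$
For a single source and $R=1$, this is the definition in [1].

The two basic schemes of [1] react to uncertainty in opposite ways. The *digital* scheme extracts the Gács–Körner (GK) common part $K$ of $(U,V)$ [3] and feeds it to Wyner's code [2]. It succeeds when $R\,C_{\mathsf W}(Q)<C_{\mathsf{GK}}(P)$, where
$$C_{\mathsf{GK}}(P)=H(K),\qquad C_{\mathsf W}(Q)=\min_{X-W-Y}I(X,Y;W).$$
It depends on the source only through $K$, but it creates no dependence when $K$ is constant.

The *analog* scheme passes each sample through a scalar channel. Let
$$\mathsf B_\rho(u,v)=\tfrac14(1+\rho uv),\qquad u,v\in\{-1,1\},$$
be the doubly symmetric binary source (DSBS) with correlation $\rho$, that is, with crossover probability $p=(1-\rho)/2$. A scalar scheme with unbiased binary outputs multiplies $\rho$ by a constant. It therefore cannot produce the same nonzero correlation from two different values of $\rho$.

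Vector schemes can. Given candidates $\rho_1,\rho_2\in(0,1]$, let Alice and Bob output bits with respective means
$$\tfrac12(U_1+U_2U_3)\qquad\text{and}\qquad\tfrac14\big((\rho_1+\rho_2)V_1-V_2V_3\big).$$
The output correlation is $\big((\rho_1+\rho_2)\rho-\rho^2\big)/8$, which equals $\rho_1\rho_2/8$ for both candidates.

Our first result determines how far this can be taken. For a nonempty set $\Theta\subseteq[0,1]$, let $\sigma^*(\Theta)$ be the supremum of all $\sigma$ such that $\mathsf B_\sigma$ is universally simulable from $\{\mathsf B_\rho:\rho\in\Theta\}$ at some positive rate. Put
$$\Pi(\Theta)=\prod_{\rho\in\Theta}\rho,\qquad S(\Theta)=\sum_{\rho\in\Theta}\rho(1-\rho),\qquad \Gamma(\Theta)=\frac{\Pi(\Theta)}{\sqrt{1+S(\Theta)}} .$$
For infinite $\Theta$, both $\Pi$ and $\Gamma$ are infima over finite subsets. We use the same notation for finite multisets.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every nonempty $\Theta\subseteq[0,1]$,*
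$$c\,\Gamma(\Theta)\le\sigma^*(\Theta)\le\min\{\Pi(\Theta),\,42\,\Gamma(\Theta)\}.$$
*Moreover, the following are equivalent for the class $\{\mathsf B_\rho:\rho\in\Theta\}$:*

*(a) $0\notin\Theta$ and $\sum_{\rho\in\Theta}(1-\rho)<\infty$; equivalently, $\Gamma(\Theta)>0$.*

*(b) Some dependent target is universally simulable at some positive rate.*

*(c) Some $\mathsf B_\sigma$ with $\sigma>0$ is universally simulable at rate one.*

The product $\Pi(\Theta)$ is the correlation across a cascade of all the candidate channels. Thus the agents pay for every noise level that might be present, although only one of them is. They can cope with the crossover probabilities $\{1/k^2:k\ge2\}$, but not with $\{1/k:k\ge3\}$, and not with any interval of positive length.

Since a fixed interval is too much, we next ask how fast the uncertainty must shrink. Let $\mathcal P(\Delta)$ consist of the sources that have the same marginals as $P$ and lie within total variation distance $\Delta$ of it. Call a sequence $\Delta_n\to0$ *tolerable for $\sigma$* if $\mathsf B_\sigma$ is universally simulable at some positive rate when the class at blocklength $n$ is $\mathcal P(\Delta_n)$. The analog scheme needs $\Delta_n=o(n^{-1/2})$. In general, the answer is a staircase.

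**Theorem 2.** *Let $P$ be a dependent source of full support with maximal correlation $\rho$, and let $\Gamma_N=\rho^N/\sqrt{1+N\rho(1-\rho)}$. There are thresholds $\sigma_1\ge\sigma_2\ge\cdots$, depending on $P$, such that*
$$\Gamma_N/92\le\sigma_N\le\min\{\rho^N,\,42\,\Gamma_N\},$$
*and such that, whenever $\sigma_{N+1}<\sigma<\sigma_N$,*
$$\Delta_n\text{ is tolerable for }\sigma\quad\Longleftrightarrow\quad\Delta_n=o\big(n^{-1/(2N)}\big).$$

Away from the thresholds, the only possible exponents are therefore $\frac12,\frac14,\frac16,\dots$, and $N\sim\log\sigma/\log\rho$ as $\sigma\to0$. For a DSBS we have $\sigma_1=\rho$. Hence the accuracy required by the analog scheme cannot be relaxed when $\rho^2<\sigma<\rho$.

Our last result allows a common part. Call $P$ *rectangular* if its conditional distribution given each value of $K$ is supported on a product set. Sources of full support are rectangular.

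**Theorem 3.** *Let $\mathcal N$ be any neighborhood of $P$ within the set of sources that have the same marginals and the same support as $P$.*

*(i) If $P$ is rectangular, then $Q$ is universally simulable from $\mathcal N$ at rate $R$ if $R\,C_{\mathsf W}(Q)<C_{\mathsf{GK}}(P)$, and only if $R\,C_{\mathsf W}(Q)\le C_{\mathsf{GK}}(P)$.*

*(ii) If $P$ is not rectangular, then some $Q$ with $C_{\mathsf W}(Q)>C_{\mathsf{GK}}(P)$ is universally simulable from $\mathcal N$ at rate one.*

For rectangular sources, the digital scheme is thus optimal under arbitrarily small fixed uncertainty. Whatever is gained by analog or hybrid coding [1] is lost.

### Related work

Non-interactive simulation from a known source goes back to [2, 3, 4]; see the monograph [5]. Converses follow from maximal correlation [4] and hypercontractivity [6]. Decidability and sample complexity are treated in [7, 8, 9]. Applied to each candidate separately, these converses give only $\sigma^*(\Theta)\le\inf\Theta$. We are not aware of earlier work on an unknown coupling.

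For a single agent, simulation from an unknown source is classical [10, 11, 12]. That agent sees the whole source, and can for instance remove a bias known only to lie in an interval. In our binary problem the biased coin is $U_iV_i$, which neither agent sees. Distance-sensitive hashing [13] also shapes the agreement probability of two outputs as a function of the noise, but it uses shared randomness.

We borrow several tools. Prescribing a correlation by inverting a power series and using signed tensor features is Krivine's idea [14]. Codebooks drawn from Gaussian processes on the cube appear in the work of Sourlas [15], and we analyze ours by the second-moment method familiar from soft covering [16]. The extremal problem behind $\Gamma$ is the one that Gluskin, Meyer and Pajor [17] associated with Schäffer's problem on inverse matrices [18]. Szehr and Zarouf [19] obtained the factor $\sqrt N$ for a single zero of multiplicity $N$, and we use their duality argument. We need two-sided bounds that are uniform over all multisets in $(0,1)$, so we give a full proof.

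### Organization

Section 2 associates an analytic function with every scheme and collects its properties. Theorem 1 is proved in Section 3, first for finite and then for infinite sets of candidates. Sections 4 and 5 prove Theorems 2 and 3. Section 6 lists what remains open, and the Appendix contains two deferred proofs.

## 2 Preliminaries

### 2.1 General Background and Notation

Logarithms are natural, and bits take values in $\{-1,1\}$. The letter $C$ denotes constants that do not depend on the blocklength. For a power series $\xi(z)=\sum_k\xi_kz^k$, put $\|\xi\|_A=\sum_k|\xi_k|$. This norm is submultiplicative. A function *vanishes to order $N$* at a point if all its derivatives of order less than $N$, including its value, are zero there.

**Lemma 1.** *Let $\mu$ be the law of binary sequences $(X^m,Y^m)$.*

*(i) Each of $\sum_j(\mathbb EX_j)^2$, $\sum_j(\mathbb EY_j)^2$ and $\sum_j(\mathbb EX_jY_j-\sigma)^2$ is at most $2D(\mu\|\mathsf B_\sigma^{\otimes m})$.*

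*(ii) For $|\sigma|,|\tau|<1$,*
$$D(\mu\|\mathsf B_\sigma^{\otimes m})\le2D(\mu\|\mathsf B_\tau^{\otimes m})+\frac{m(\tau-\sigma)^2}{1-\sigma^2}.$$

*Proof.* Divergence from a product distribution is at least the sum of the coordinate divergences [1, Lemma 2]. Data processing and Pinsker's inequality then give (i). For (ii), write $\alpha=\mathsf B_\tau^{\otimes m}$ and $\beta=\mathsf B_\sigma^{\otimes m}$. By Jensen's inequality,
$$D(\mu\|\beta)-2D(\mu\|\alpha)=\mathbb E_\mu\log\frac{\alpha^2}{\beta\mu}\le\log\sum\frac{\alpha^2}{\beta}=m\log\Big(1+\frac{(\tau-\sigma)^2}{1-\sigma^2}\Big).\qquad\square$$

### 2.2 Response Functions

Fix marginals $p_U,p_V$ and discard letters of probability zero. Choose real orthonormal bases $1,\phi_1,\phi_2,\dots$ of $L^2(p_U)$ and $1,\chi_1,\chi_2,\dots$ of $L^2(p_V)$. A source with these marginals is described by the matrix $T_{ij}=\mathbb E[\phi_i(U)\chi_j(V)]$, through
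$$P(u,v)=p_U(u)p_V(v)\Big(1+\sum_{i,j}T_{ij}\phi_i(u)\chi_j(v)\Big).$$
The operator norm $\|T\|$ is the maximal correlation of $P$. For $\mathsf B_\rho$, the matrix $T$ is just the number $\rho$.

Let $f:\mathcal U^L\to[-1,1]$ and $g:\mathcal V^L\to[-1,1]$. For $I\subseteq[L]$, let $\hat f_I$ be the vector of coefficients of $f$ on the functions $\prod_{\ell\in I}\phi_{i_\ell}(u_\ell)$, and define $\hat g_I$ likewise. Then
$$\mathbb E[f(U^L)g(V^L)]=\Xi_{f,g}(T):=\sum_{I\subseteq[L]}\hat f_I^{\top}\,T^{\otimes|I|}\,\hat g_I .$$
For a DSBS this is the identity in [1, Lemma 4]. We call the polynomial $\Xi_{f,g}$ the *response* of $(f,g)$.

Parseval's identity and Cauchy–Schwarz give $\sum_I\|\hat f_I\|\|\hat g_I\|\le1$. Hence, for every *complex* matrix $T$ with $\|T\|\le1$,
$$|\Xi_{f,g}(T)|\le1\qquad\text{and}\qquad\big\|z\mapsto\Xi_{f,g}(zT)\big\|_A\le1.\tag{1}$$

Let $\mathcal R_0$ be the set of responses of pairs with $\mathbb Ef=\mathbb Eg=0$, over all $L$. Such a pair defines a *blockwise scheme*: on each block of $L$ samples, the agents output bits with means $f$ and $g$. The output is exactly i.i.d. $\mathsf B_{\Xi_{f,g}(T)}$.

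Let $\mathcal R$ be the closure of $\mathcal R_0$ under locally uniform convergence on the complex ball $\mathbb B=\{\|T\|<1\}$. Members of $\mathcal R$ are holomorphic and vanish at $0$. By Fatou's lemma they inherit the second bound in (1).

**Lemma 2.** *If $\mathbb Ef_n\to0$ and $\mathbb Eg_n\to0$, then a subsequence of $\Xi_{f_n,g_n}$ converges locally uniformly on $\mathbb B$ to a member of $\mathcal R$.*

*Proof.* Replace $f_n$ by $(f_n-\mathbb Ef_n)/(1+|\mathbb Ef_n|)$, and do the same for $g_n$. The new response lies in $\mathcal R_0$ and differs from the old one by $o(1)$, uniformly on $\mathbb B$. Apply (1) and Montel's theorem. $\square$

The next lemma shows that (1) is, up to a constant, the only constraint on responses that depend on one entry of $T$. We first record a computation. Let $\xi$ be a real power series with $\xi(0)=0$ and $\|\xi\|_A\le1/4$, and put
$$\eta=\operatorname{arsinh}(2\xi)=\sum_{k\ge1}\eta_kz^k,\qquad\nu=\|\eta\|_A,\qquad\alpha=\sqrt{e^\nu/2}.\tag{2}$$
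The Taylor coefficients of $\operatorname{arsinh}$ and $\arcsin$ agree up to sign. So $\nu\le\arcsin(2\|\xi\|_A)\le\pi/6$, and $\alpha<1$. If $\gamma,\gamma'$ are centered jointly Gaussian variables with variance $\nu$ and covariance $\eta(t)$, then
$$\alpha^2\,\mathbb E[\sin\gamma\,\sin\gamma']=\alpha^2e^{-\nu}\sinh\eta(t)=\xi(t).\tag{3}$$

**Lemma 3.** *If $\xi$ is a real power series with $\xi(0)=0$ and $\|\xi\|_A\le1/4$, then $T\mapsto\xi(T_{11})$ belongs to $\mathcal R$.*

*Proof.* Take disjoint index sets $I_{jk}$ of size $k$, for $j,k\ge1$, and put
$$\gamma_M=\frac1{\sqrt M}\sum_{j,k\le M}\sqrt{|\eta_k|}\prod_{\ell\in I_{jk}}\phi_1(U_\ell),\qquad
\gamma_M'=\frac1{\sqrt M}\sum_{j,k\le M}\operatorname{sgn}(\eta_k)\sqrt{|\eta_k|}\prod_{\ell\in I_{jk}}\chi_1(V_\ell).$$
Extending the sums to all $k$ changes them by $o(1)$ in $L^2$. By the central limit theorem, under any source $T$ the pair $(\gamma_M,\gamma_M')$ converges in law to a centered Gaussian pair with variances $\nu$ and covariance $\eta(T_{11})$.

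The functions $\alpha\sin\gamma_M$ and $\alpha\sin\gamma_M'$ therefore have vanishing means, and by (3) their response tends to $\xi(T_{11})$. Every small real $T$ is a source. So the limit given by Lemma 2 equals $\xi(T_{11})$ on a real neighborhood of $0$, and hence on $\mathbb B$. $\square$

Finitely many constraints that are met in the limit can be met exactly, at an arbitrarily small loss.

**Lemma 4.** *Let $\Xi\in\mathcal R$, and suppose that $\Xi-\sigma$ vanishes to order $N$ at finitely many nonzero real points of $\mathbb B$. For every $\lambda\in(0,1)$, there is $\tilde\Xi\in\mathcal R_0$ such that $\tilde\Xi-\lambda\sigma$ vanishes to order $N$ at these points.*

*Proof.* By the *jet* of a function we mean the list of its derivatives of order less than $N$ at the given points. Hermite interpolation, with the origin as an extra node, shows that polynomials without constant term realize all real jets. Fix nonconstant monomials $M_1,\dots,M_d$ whose jets span this space.

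A monomial $\prod_\ell T_{i_\ell j_\ell}$ is the correlation of $\prod_\ell\phi_{i_\ell}(U_\ell)$ and $\prod_\ell\chi_{j_\ell}(V_\ell)$. These functions are bounded and have mean zero, so all small real multiples of the monomial lie in $\mathcal R_0$.

Now take zero-mean pairs $(f_k,g_k)$, $0\le k\le d$, on disjoint blocks, and nonnegative weights $w_k$ summing to one. The pair $(\sum w_kf_k,\sum w_kg_k)$ has response $\sum w_k^2\,\Xi_{f_k,g_k}$. With $w_0=\sqrt\lambda$ and the other weights equal, we obtain $\delta>0$ such that
$$\lambda\Xi_0+\sum_{k=1}^dt_kM_k\in\mathcal R_0\qquad\text{for all }\Xi_0\in\mathcal R_0\text{ and all }|t_k|\le\delta .$$
Choose $\Xi_0$ so close to $\Xi$ that the jet of $\lambda(\Xi_0-\Xi)$ is cancelled by such a choice of the $t_k$. $\square$

### 2.3 An Extremal Problem

A universal scheme needs a response that is $0$ at the origin and $\sigma$ at every candidate. The following lemma, proved in Section 7.1, says how large $\sigma$ can be. Zeros are counted with multiplicity.

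**Lemma 5.** *(i) Let $\Lambda$ be a nonempty finite multiset in $(0,1)$, and let $\sigma\ge0$. If $\xi(0)=0$, $\|\xi\|_A\le1$, and $\sigma-\xi$ vanishes on $\Lambda$, then $\sigma\le\min\{\Pi(\Lambda),42\,\Gamma(\Lambda)\}$.*

*(ii) Let $\Lambda$ be a finite multiset in $(0,1)$, or a subset of $(0,1]$ with $\Gamma(\Lambda)>0$. There is a real power series $\psi_\Lambda$ that vanishes on $\Lambda$, is Lipschitz on $[-1,1]$, and satisfies $\psi_\Lambda(0)=1$ and $\|\psi_\Lambda\|_A\le23/\Gamma(\Lambda)$.*

Together with Lemma 3, part (ii) shows that for a finite multiset $\Lambda$,
$$T\mapsto\frac{\Gamma(\Lambda)}{92}\big(1-\psi_\Lambda(T_{11})\big)\quad\text{belongs to }\mathcal R.\tag{4}$$

## 3 The Binary Symmetric Case

We prove Theorem 1 in four steps. The converse uses only one output pair. Finite sets of candidates are handled blockwise. Infinite sets require a scheme in which all outputs share all samples. The last step combines the two schemes.

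### 3.1 The Converse

Suppose that $\mathsf B_\sigma$, with $\sigma\ge0$, is universally simulable. Let $f_n=\mathbb E[X_1|U^n]$ and $g_n=\mathbb E[Y_1|V^n]$. These functions do not depend on $\rho$. By Lemmas 1(i) and 2, there is $\xi\in\mathcal R$ with $\xi(\rho)=\sigma$ for all $\rho\in\Theta\setminus\{1\}$.

If $0\in\Theta$, then $\sigma=0$. Otherwise, apply Lemma 5(i) to the finite subsets of $\Theta\setminus\{1\}$. The point $1$ affects neither $\Pi$ nor $S$, and the case $\Theta=\{1\}$ is trivial. This proves the upper bound.

If a target $Q$ is dependent, then $Q(x_0,y_0)>Q_X(x_0)Q_Y(y_0)$ for some pair $(x_0,y_0)$. Bits with means $\mathbb 1\{X=x_0\}-Q_X(x_0)$ and $\mathbb 1\{Y=y_0\}-Q_Y(y_0)$ form a DSBS with positive correlation. By data processing and the upper bound, (b) implies (a). Clearly (c) implies (b).

### 3.2 Finitely Many Candidates

Let $\Theta_1\subset(0,1)$ be finite. By (4) and Lemma 4 with $N=1$, there is $\xi_1\in\mathcal R_0$ such that
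$$\xi_1(\rho)=s_1:=\Gamma(\Theta_1)/100\qquad\text{for all }\rho\in\Theta_1.\tag{5}$$
The corresponding blockwise scheme simulates $\mathsf B_{s_1}$ exactly from every candidate.

### 3.3 Infinitely Many Candidates

A polynomial that vanishes at $0$ cannot equal $\sigma>0$ at infinitely many points, so no fixed block length will do. We use a different scheme.

Write $V_i=\Omega_iU_i$. Under $\mathsf B_\rho$, the signs $\Omega_i$ are i.i.d. with mean $\rho$ and independent of $U^m$. For a pattern $\omega\in\{-1,1\}^m$, let $\bar\omega$ be its average. Let $\mu_\omega$ be the output law of a given scheme conditioned on $\Omega^m=\omega$.

**Lemma 6.** *Let $\xi$ be a real power series that vanishes to order $6$ at $0$, with $\|\xi\|_A\le10^{-3}$. For every $m$ there is an $(m,m)$ scheme such that, for all $\rho$ simultaneously,*
$$\mathbb E\,D\big(\mu_\Omega\,\big\|\,\mathsf B_{\xi(\bar\Omega)}^{\otimes m}\big)\le C/m .$$

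The proof is in Section 7.2. The scheme behaves as if the agents knew the empirical correlation $\bar\Omega$ and had been asked to produce the correlation $\xi(\bar\Omega)$. Since $\bar\Omega$ fluctuates, we need $\xi$ to be flat at every candidate.

Let $\Theta_2\subseteq(0,1]$ satisfy $\Gamma(\Theta_2)>0$. The set $\Lambda=\{\rho^6:\rho\in\Theta_2\}$ also has $\Gamma(\Lambda)>0$. Put
$$s_2=10^{-3}\big(\Gamma(\Lambda)/23\big)^2,\qquad\xi_2(z)=s_2\big(1-\psi_\Lambda(z^6)^2\big).$$
By Lemma 5(ii), $\xi_2$ satisfies the assumptions of Lemma 6. The Lipschitz property gives $|\xi_2(t)-s_2|\le C(t-\rho)^2$ for all $t\in[-1,1]$ and $\rho\in\Theta_2$. Since $\mathbb E(\bar\Omega-\rho)^4\le C/m^2$,
$$m\,\mathbb E\big(\xi_2(\bar\Omega)-s_2\big)^2\le C/m\qquad\text{uniformly in }\rho\in\Theta_2.\tag{6}$$
Convexity of divergence, Lemma 1(ii) with $\tau=\xi_2(\bar\Omega)$, Lemma 6 and (6) now give
$$D\big(\mu_{\mathsf B_\rho}\|\mathsf B_{s_2}^{\otimes m}\big)\le\mathbb E\,D\big(\mu_\Omega\|\mathsf B_{s_2}^{\otimes m}\big)\le C/m$$
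for all $\rho\in\Theta_2$. Taking $\Theta_2=\Theta$ shows that (a) implies (c).

### 3.4 The General Case

It remains to prove the lower bound, for which we may assume $\Gamma(\Theta)>0$. The scheme of Section 3.3 loses powers of $\Gamma$, so we use it only for candidates close to $1$. Split $\Theta=\Theta_1\cup\Theta_2$, where $\Theta_1\subset(0,1)$ is finite and $\sum_{\rho\in\Theta_2}(1-\rho)\le1/12$.

Then $\sum_{\rho\in\Theta_2}(1-\rho^6)\le1/2$, so $\Pi(\Lambda)\ge1/2$ and $S(\Lambda)\le1/2$. Thus $s_2$ is bounded below by an absolute constant. Also $s_1\ge\Gamma(\Theta)/100$.

Run the blockwise scheme of Section 3.2, with block length $L$, on $Lm$ samples to obtain $(X_j',Y_j')_{j\le m}$. Run the scheme of Section 3.3 on $m$ further samples to obtain $(X_j'',Y_j'')_{j\le m}$. For each $j$, the agents output bits with means
$$\tfrac13\big(X_j'+X_j''+X_j'X_j''\big)\qquad\text{and}\qquad\tfrac13\big(s_2Y_j'+s_1Y_j''-Y_j'Y_j''\big).$$
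This rule maps independent pairs with laws $\mathsf B_{r_1}$ and $\mathsf B_{r_2}$ to a pair with law $\mathsf B_\tau$, where
$$\tau=\frac{s_2r_1+s_1r_2-r_1r_2}9=\sigma-\frac{(s_1-r_1)(s_2-r_2)}9,\qquad\sigma:=\frac{s_1s_2}9 .$$
So the output is correct as soon as either input is.

Let $\Omega$ be the noise pattern on the last $m$ samples, and take $r_1=\xi_1(\rho)$ and $r_2=\xi_2(\bar\Omega)$. By Lemma 6 and data processing, the conditional output law given $\Omega$ has expected divergence at most $C/m$ from $\mathsf B_\tau^{\otimes m}$. By convexity and Lemma 1(ii), the output law satisfies
$$D\big(\mu_{\mathsf B_\rho}\|\mathsf B_\sigma^{\otimes m}\big)\le C/m+Cm\,\mathbb E(\tau-\sigma)^2 .$$
The last term is zero for $\rho\in\Theta_1$ by (5), and is at most $C/m$ for $\rho\in\Theta_2$ by (6). Hence $\mathsf B_\sigma$ is universally simulable at every rate below $1/(L+1)$, and $\sigma\ge c\,\Gamma(\Theta)$. This completes the proof of Theorem 1. $\square$

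## 4 Vanishing Uncertainty

We now prove Theorem 2. By the singular value decomposition, choose the bases so that the matrix $T^0$ of $P$ has $T^0_{11}=\|T^0\|=\rho$. Since $P$ is dependent and has full support, $0<\rho<1$, and all real matrices near $T^0$ are sources. Total variation distance from $P$ is a norm of $T-T^0$. Define
$$\sigma_N=\sup\{\sigma\ge0:\ \Xi-\sigma\text{ vanishes to order }N\text{ at }T^0\text{ for some }\Xi\in\mathcal R\}.$$
This sequence is nonincreasing. Let $\Lambda$ consist of $N$ copies of $\rho$. Lemma 5(i), applied to $\xi(z)=\Xi(zT^0/\rho)$, gives the upper bound on $\sigma_N$. The function in (4) gives the lower bound.

### 4.1 Achievability

Let $0<\sigma<\sigma_N$. By Lemma 4, there is $\Xi\in\mathcal R_0$ such that $\Xi-\sigma$ vanishes to order $N$ at $T^0$. Then $|\Xi(T)-\sigma|\le C\Delta_n^N$ on $\mathcal P(\Delta_n)$. By Lemma 1(ii), the blockwise scheme has divergence at most $Cm\Delta_n^{2N}$. This tends to zero when $\Delta_n=o(n^{-1/(2N)})$.

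### 4.2 The Converse

Suppose that $\Delta_n$ is tolerable for $\sigma$, and that for some $b>0$ we have $\Delta_n\ge\delta_n:=b\,n^{-1/(2N)}$ along a subsequence. We show that $\sigma\le\sigma_{N+1}$.

Fix a finite set $\mathcal G$ of real matrices on which no nonzero polynomial of degree at most $N$ vanishes identically. A grid with $N+1$ values per entry will do. Scale it so that, for large $n$ in the subsequence, $T^0+\delta_nH$ is a source in $\mathcal P(\Delta_n)$ for every $H\in\mathcal G$.

Let $f_j=\mathbb E[X_j|U^n]$ and $g_j=\mathbb E[Y_j|V^n]$, and sum the bounds of Lemma 1(i) over $\mathcal G$. We find an index $j=j(n)$ such that $\mathbb Ef_j\to0$, $\mathbb Eg_j\to0$, and the response $\Xi_n=\Xi_{f_j,g_j}$ satisfies
$$\max_{H\in\mathcal G}\big|\Xi_n(T^0+\delta_nH)-\sigma\big|=o(m^{-1/2})=o(\delta_n^N).$$

Let $J_n(H)$ be the Taylor polynomial of degree $N$ of $H\mapsto\Xi_n(T^0+H)-\sigma$. By (1) and Cauchy's estimates, the Taylor remainder at $\delta_nH$ is $O(\delta_n^{N+1})$, with a constant independent of $n$. Thus the polynomial $H\mapsto J_n(\delta_nH)$ is $o(\delta_n^N)$ on $\mathcal G$.

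By the choice of $\mathcal G$, all the coefficients of this polynomial are $o(\delta_n^N)$. The coefficients of $J_n$ of degree $k\le N$ are therefore $o(\delta_n^{N-k})$, and so they tend to zero. The limit $\Xi\in\mathcal R$ given by Lemma 2 is such that $\Xi-\sigma$ vanishes to order $N+1$ at $T^0$. Hence $\sigma\le\sigma_{N+1}$, which proves Theorem 2. $\square$

*Remark 1.* For $P=\mathsf B_\rho$, every tolerance $o(n^{-1/(2N)})$ with $N\ge2$ is also attained at rate one, for a smaller target correlation. Let $\Lambda$ consist of $N$ copies of $\rho^6$, and put $s=10^{-3}\Gamma(\Lambda)/23$. Apply Lemma 6 to $\xi(z)=s(1-\psi_\Lambda(z^6))$, which satisfies $|\xi(t)-s|\le C|t-\rho|^N$ on $[-1,1]$. As in Section 3.3, the divergence from $\mathsf B_s^{\otimes n}$ is at most $C/n+Cn(\Delta_n^{2N}+n^{-N})$.

## 5 Sources with a Common Part

We now prove Theorem 3. The common part $K$ is the connected component of $(U,V)$ in the bipartite support graph of $P$. All sources in $\mathcal N$ have the same $K$ with the same law. The direct part of (i) therefore follows from the digital scheme [1, Proposition 1 and Remark 1].

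### 5.1 The Converse for Rectangular Sources

Let $\bar P$ have the same marginals and the same $K$ as $P$, with $U$ and $V$ conditionally independent given $K$. Put $P_t=\bar P+t(P-\bar P)$. Since $P$ is rectangular, $\bar P$ has the same support as $P$. Hence $P_t\in\mathcal N$ for all $t$ in some interval $[1-\delta,1]$.

Start both bases of Section 2.2 with the same orthonormal basis for the functions of $K$. The matrix of $P_t$ is then block diagonal, with blocks $I$ and $tT'$, where $\|T'\|\le1$. Its norm is at most one for all complex $|t|\le1$.

Suppose that $Q$ is universally simulable at rate $R$. Let $J$ be uniform on $[m]$ and independent of everything else. Let $Q_{n,t}$ be the law of $(X_J,Y_J)$ under $P_t$. Each entry of $Q_{n,t}$ is an average of responses. By (1), it is a polynomial in $t$ that is bounded by one on the unit disc.

By assumption, $Q_{n,t}\to Q$ for $t\in[1-\delta,1]$. Vitali's theorem extends this convergence to the open disc, so
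$$Q_{n,0}\to Q .$$
Thus the scheme has the correct average output law under $\bar P$ as well, although $\bar P$ need not belong to $\mathcal N$.

Put $W=(J,K^n)$ and $h=H(X_J|W)+H(Y_J|W)$. The number $h$ depends only on the marginals, so it is the same under $P$ and $\bar P$. Under $\bar P$ we have the Markov chain $X_J-W-Y_J$. Hence
$$h=H(X_J,Y_J|W)\le H(Q_{n,0})-C_{\mathsf W}(Q_{n,0})\le H(Q)-C_{\mathsf W}(Q)+o(1).$$
The last step uses the lower semicontinuity of $C_{\mathsf W}$, which follows by compactness from the cardinality bound on the auxiliary variable [2].

Under $P$, subadditivity of entropy gives $H(X^m,Y^m|K^n)\le mh$. Moreover,
$$H(X^m,Y^m)=-D(\mu_P\|Q^{\otimes m})-m\sum_{x,y}Q_{n,1}(x,y)\log Q(x,y)=mH(Q)+o(m).$$
Here $Q_{n,1}$ is supported within the support of $Q$ for large $n$, because the divergence is finite. Combining these estimates,
$$nH(K)\ge I(K^n;X^m,Y^m)\ge m\,C_{\mathsf W}(Q)-o(m).$$
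Dividing by $n$ completes the proof of (i).

### 5.2 Other Sources

If $P$ is not rectangular, some $u_0$ and $v_0$ lie in the same component and have $P(u_0,v_0)=0$. Let
$$X=(K,\mathbb 1\{U=u_0\}),\qquad Y=(K,\mathbb 1\{V=v_0\}).$$
The two indicated events are disjoint, so the law of $(X,Y)$ is determined by the marginals and is the same throughout $\mathcal N$. Both events have positive probability given their common value of $K$, so the indicators are conditionally dependent. Therefore
$$C_{\mathsf W}(X;Y)\ge I(X;Y)=H(K)+I(X;Y|K)>H(K),$$
which proves (ii). $\square$

## 6 Summary and Discussion

The correlation that two non-communicating agents produce is a bounded analytic function of the unknown coupling. Universal simulation asks this function to be constant on the class of candidates. The summability condition in Theorem 1 is Blaschke's condition on the zeros of a bounded analytic function. The integer in Theorem 2 is the order of a zero. Theorem 3 rests on analytic continuation to the conditionally independent source.

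Several questions remain. The bounds on $\sigma^*$ and $\sigma_N$ match only up to absolute constants, and they concern simulation at some positive rate. At rate one we have the exact feasibility criterion of Theorem 1, but not the order of the best correlation. We have not determined the tolerance at the thresholds $\sigma_N$ themselves, or whether all the thresholds are distinct. It would also be interesting to know how much communication is needed to cope with a fixed interval of correlations.

## 7 Appendix

### 7.1 Proof of Lemma 5

Let $\Lambda$ be a finite multiset in $(0,1)$, and write $\Pi,S,\Gamma$ for its parameters. Consider the Blaschke product
$$B(z)=\prod_{\rho\in\Lambda}\frac{\rho-z}{1-\rho z},\qquad B(0)=\Pi .$$
On the unit circle, $B(e^{i\theta})=e^{i\beta(\theta)}$, where
$$\beta'(\theta)=\sum_{\rho\in\Lambda}\frac{1-\rho^2}{|1-\rho e^{i\theta}|^2}.$$

**Part (i).** We have $|\xi(z)|\le|z|$ on the disc, so $\sigma<1$. The function $(\sigma-\xi)/(1-\sigma\xi)$ is bounded by one and vanishes on $\Lambda$. Its modulus is therefore at most $|B|$. At $z=0$ this gives $\sigma\le\Pi$.

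For the second bound we use the test function of [19]. Write $\sigma-\xi=\sum c_kz^k$, so that $\sum|c_k|\le2$. The function $(1-z^2)(\sigma-\xi)/B$ is holomorphic in the disc and continuous on its closure. Its value at $0$ equals its mean on the circle, so
$$\frac\sigma\Pi=\frac{-i}{\pi}\sum_kc_k\int_{-\pi}^{\pi}\sin\theta\;e^{i((k+1)\theta-\beta(\theta))}\,d\theta.\tag{7}$$
Differentiating $\beta'$ gives
$$|\beta''(\theta)|=\sum_{\rho\in\Lambda}\frac{2\rho(1-\rho^2)|\sin\theta|}{|1-\rho e^{i\theta}|^4}\ge\frac S4|\sin\theta| .$$

Van der Corput's lemma [20, Chapter VIII] states that $|\int_Ie^{i\varphi}|\le8\lambda^{-1/2}$ if $\varphi$ is real and smooth with $|\varphi''|\ge\lambda$ on the interval $I$. On $(0,\pi)$, write $\sin\theta=\int_0^1\mathbb 1\{\sin\theta>s\}\,ds$ and apply the lemma on each interval $\{\sin\theta>s\}$. The contribution of $(0,\pi)$ to each integral in (7) has modulus at most
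$$\int_0^18(Ss/4)^{-1/2}\,ds=32/\sqrt S .$$
The same bound holds on $(-\pi,0)$. Thus $\sigma/\Pi\le128/(\pi\sqrt S)\le41/\sqrt S$. Combined with $\sigma\le\Pi$, this gives $\sigma^2(1+S)\le(1+41^2)\Pi^2$, and hence $\sigma\le42\,\Gamma$.

**Part (ii).** For finite $\Lambda$, put $\psi_\Lambda=(1-z)^2B(z)/\Pi$. We will use the inequality
$$|1-z|\le|1-\rho z|+(1-\rho)\le2|1-\rho z|,\qquad|z|\le1.\tag{8}$$
Let $F(\theta)=(1-e^{i\theta})^2e^{i\beta(\theta)}=\sum a_ke^{ik\theta}$, and put $\kappa=\beta'(\pi)$ and $M=4(1+S)$. Then
$$0\le\beta'(\theta)-\kappa=\sum_{\rho\in\Lambda}\frac{2\rho(1-\rho)(1+\cos\theta)}{(1+\rho)|1-\rho e^{i\theta}|^2}\le\sum_{\rho\in\Lambda}\frac{4\rho(1-\rho)}{|1-\rho e^{i\theta}|^2}.$$
By (8), $|F'-i\kappa F|\le4+16S\le4M$. Also $|F|\le4$. As in Carlson's inequality, Cauchy–Schwarz and Parseval's identity give
$$\Big(\sum_k|a_k|\Big)^2\le\sum_k\frac1{M^2+(k-\kappa)^2}\cdot\sum_k\big(M^2+(k-\kappa)^2\big)|a_k|^2\le\Big(\frac1{M^2}+\frac\pi M\Big)32M^2\le128M .$$
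Hence $\|\psi_\Lambda\|_A\le\sqrt{512(1+S)}/\Pi\le23/\Gamma$.

On the closed disc, $|B'(z)|\le\sum_\rho(1-\rho^2)/|1-\rho z|^2$. By (8),
$$|\psi_\Lambda'|\le\Big(4+8\sum_{\rho\in\Lambda}(1-\rho)\Big)\Big/\Pi .$$

Finally, let $\Lambda\subseteq(0,1]$ satisfy $\Gamma(\Lambda)>0$. Exhaust the countable set $\Lambda\setminus\{1\}$ by finite subsets. The corresponding functions obey the last two bounds uniformly, and all vanish at $1$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on the closed disc. The limit has all the required properties, with the norm bound following from Fatou's lemma. $\square$

### 7.2 Proof of Lemma 6

Define $\eta,\nu,\alpha$ by (2). Then $\eta_k=0$ for $k<6$, and $\nu\le\arcsin(0.002)<1/256$.

Let $J_k$, $k\ge6$, be independent centered Gaussian processes on $\{-1,1\}^m$ with covariance $(\langle u,u'\rangle/m)^k$. Put
$$\gamma=\sum_k\sqrt{|\eta_k|}\,J_k,\qquad\gamma'=\sum_k\operatorname{sgn}(\eta_k)\sqrt{|\eta_k|}\,J_k .$$
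The codebook consists of $m$ independent copies $(\gamma_j,\gamma_j')$ of this pair. Alice outputs independent bits with means $\alpha\sin\gamma_j(U^m)$. Bob outputs independent bits with means $\alpha\sin\gamma_j'(V^m)$.

Fix a pattern $\omega$, and put $\tau=\xi(\bar\omega)$. Write $\omega u$ for the coordinatewise product. Given $U^m=u$, the output pairs are independent, and each has a law of the form
$$\pi_u(x,y)=\tfrac14\big(1+x\alpha\sin\gamma(u)\big)\big(1+y\alpha\sin\gamma'(\omega u)\big).$$
Since $\langle u,\omega u\rangle/m=\bar\omega$, identity (3) shows that the average of $\pi_u$ over the codebook is $\mathsf B_\tau$.

Let $U,U'$ be independent and uniform on the cube. Averaging over the codebook,
$$\mathbb E\sum\frac{\mu_\omega^2}{\mathsf B_\tau^{\otimes m}}=\mathbb E\,\Psi(U,U')^m,\qquad\Psi(u,u')=1+\sum_{x,y}\frac{\operatorname{Cov}\big(\pi_u(x,y),\pi_{u'}(x,y)\big)}{\mathsf B_\tau(x,y)}\ge0 .$$

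We bound the covariances by the standard Gaussian interpolation identity. Let $G,G'$ be jointly Gaussian and centered, let $G''$ be an independent copy of $G'$, and let $F$ be smooth with bounded derivatives. Then
$$\operatorname{Cov}\big(F(G),F(G')\big)=\int_0^1\sum_{a,b}\operatorname{Cov}(G_a,G_b')\,\mathbb E\Big[\partial_aF(G)\,\partial_bF\big(tG'+\sqrt{1-t^2}\,G''\big)\Big]dt .$$
Apply this with $G=(\gamma(u),\gamma'(\omega u))$ and $G'=(\gamma(u'),\gamma'(\omega u'))$, where $F(G)=\pi_u(x,y)$. The partial derivatives of $F$ are bounded by $1/2$.

Put $s=\langle u,u'\rangle/m$ and $s'=\langle u,\omega u'\rangle/m$. Two of the four cross-covariances are bounded in absolute value by $\nu s^6$, and the other two by $\nu s'^6$. Since $\mathsf B_\tau(x,y)\ge1/8$,
$$\Psi\le1+16\nu(s^6+s'^6)\le\exp\big((s^6+s'^6)/16\big).$$

Each of $s$ and $s'$ is distributed as the average of $m$ fair signs. Put $Z=\sqrt m\,s$, so that $ms^6=Z^6/m^2\le Z^2$. Cauchy–Schwarz, the bound $e^x-1\le xe^x$, and Hoeffding's inequality $\Pr(|Z|>x)\le2e^{-x^2/2}$ give
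$$\mathbb E\,\Psi^m-1\le\mathbb E\,e^{ms^6/8}-1\le\frac{\mathbb E\big[Z^6e^{Z^2/8}\big]}{8m^2}\le\frac C{m^2}.$$
The $\chi^2$ divergence dominates the KL divergence. Hence the codebook average of $D(\mu_\omega\|\mathsf B_{\xi(\bar\omega)}^{\otimes m})$ is at most $C/m^2$ for every $\omega$.

Average this divergence over the patterns with a given value of $\bar\omega$, and sum over the $m+1$ possible values. Some codebook makes the sum at most $C(m+1)/m^2$. Under every $\rho$, the pattern $\Omega^m$ is uniform given $\bar\Omega$. This one codebook therefore works for all $\rho$. $\square$
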